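# Learning Equivalence of Observation and Action Delays, and the Failure of Q-Learning from Delay Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observation Delay (OD) and Action Delay (AD) are equivalent for fixed policies. Sintes, Bušić and Zhu (2026) asked whether the same policies can also be *learned* in the two regimes. We show that the answer depends on the exploration rule. With softmax exploration and square-summable step sizes, the laws of the entire learning process under OD and AD are mutually absolutely continuous in every Dec-POMDP. Every almost-sure guarantee therefore transfers, with no assumption of observability or transition independence.

With $\varepsilon$-greedy exploration, the equivalence fails already for one agent in a finite MDP. Under AD, tabular Q-learning on the augmented state converges for every delay. Under OD with immediate rewards, it converges in all communicating MDPs **if and only if the delay is at most two**. For each delay $k\ge3$, exploration rate and discount factor, we construct an MDP with $3k+7$ states whose learned greedy policy is almost surely suboptimal infinitely often.

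**Keywords:** Reinforcement Learning, Multi-Agent, Delays, Q-Learning, Stochastic Approximation

## 1 Introduction

A controller can be late because it senses slowly or because it acts slowly. The standard remedy is the same in both cases: append the recent actions to the last observation and run an undelayed algorithm. Sintes et al. (2026) proved that the two delays induce identical trajectory laws for fixed decentralized policies. Their experiments showed different learning curves, which they attributed to reward alignment and coupled transitions. They proposed training under OD with immediate rewards, and left open whether the same optimal policy can be learned under both regimes in any system.

In this paper we answer that question with two theorems. Theorem 1 gives an exact criterion for two learning processes to have the same null events. Smooth exploration with square-summable step sizes satisfies it in every system, whether or not learning converges. Theorem 2 determines exactly the delays for which $\varepsilon$-greedy Q-learning converges in all communicating MDPs. It shows that the two regimes can differ without any coupling between agents, and that OD is the regime that fails.

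The paper proceeds as follows. After reviewing earlier work and fixing the model, we prove the equivalence theorem and its corollaries. We then prove the convergence results for greedy exploration and construct the counterexample.

## 2 Related Work

The reduction of a delayed MDP to an augmented MDP is classical (Altman and Nain, 1992). Katsikopoulos and Engelbrecht (2003) related OD to AD under the assumption that costs are also collected late. Sintes et al. (2026) dropped that assumption, treated Dec-POMDPs, and described the realigned update that we use under AD. Chen et al. (2023) give regret bounds for algorithms designed for delayed observations.

Q-learning converges in an MDP under any sufficiently rich exploration (Watkins and Dayan, 1992), even with outdated table entries (Tsitsiklis, 1994). These results need targets that are unbiased given the information used to select actions. An immediate reward can carry information about a state that has not yet been observed, and this information reaches the actions through the table. Theorem 2 determines when that matters.

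Chattering and sliding of greedy policies have been studied under function approximation (Gordon, 1996; Gopalan and Thoppe, 2022) and in games (Banchio and Mantegazza, 2022). The last work identifies unequal update frequencies as a cause of sliding, an effect that we also use. Chen and Maguluri (2026) list stochastic approximation with discontinuous sampling kernels as an open direction. Our counterexample uses an exact table for an exact Markov reduction.

Stale policies are usually analyzed one algorithm at a time (e.g., Shen et al., 2020). We instead apply the Hellinger criterion of Kakutani (1948) and Kabanov et al. (1977), and the bounded-range estimate of Cesar and Rogers (2021). These tools are not ours; we include short proofs of the forms we need. We also use the limit-path method (Benaïm, 1999) and the idea that noise expels an iteration from an unstable equilibrium (Pemantle, 1990). Here the equilibrium is stable for the usual mean dynamics, and the instability comes from the time spent near a tie.

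## 3 Background

### 3.1 Modeling Delays

Consider a finite Dec-POMDP with states $s_t$, local observations $o_{i,t}$, joint actions $\mathbf a_t$ and shared rewards $r_t=R(s_t,\mathbf a_t)$. Actions are indexed by the time at which they take effect. The reward $r_t$ is received at the end of step $t$.

Agent $i$ has total delay $k_i$, of which $d_i$ is action delay and $k_i-d_i$ is observation delay. We call $\mathbf d=(d_i)$ the **split**. Pure OD is $\mathbf d=0$, and pure AD is $\mathbf d=\mathbf k$. We adopt the private buffers and warm start of Sintes et al. (2026). Under every split, the observations and actions known when $a_{i,t}$ is chosen are then
$$h_{i,t}=(o_{i,0:t-k_i},\ a_{i,0:t-1}).$$

### 3.2 Q-Learning on the Augmented State

For one agent in an MDP, the augmented state is $x_t=(s_{t-k},a_{t-k},\dots,a_{t-1})$. We call $s_{t-k}$ its **label**. The padded states of the first $k$ steps never recur, and we ignore them.

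In the **augmented MDP**, action $a$ takes $(s,a^1,\dots,a^k)$ to $(s',a^2,\dots,a^k,a)$, where $s'\sim P(\cdot\mid s,a^1)$. Its reward is the mean of $R(\cdot,a)$ after executing $a^1,\dots,a^k$ from $s$. Let $H$ be its Bellman optimality operator and $Q^*$ the fixed point. Write $V(x)=\max_aQ(x,a)$. Q-learning performs
$$Q_{t+1}(x_t,a_t)=Q_t(x_t,a_t)+\alpha_t\big[r_t+\gamma V_t(x_{t+1})-Q_t(x_t,a_t)\big].\tag{1}$$
In effective time, (1) is both the OD update and the realigned AD update of Sintes et al. The $\varepsilon$-greedy rule plays a uniform action with probability $\varepsilon$ and the greedy action otherwise. Ties are broken by a fixed order.

## 4 Formal Equivalence of Learning under Heterogeneous Delays

### 4.1 Definitions and Notation

**Definition 1 (Learner).** A learner for agent $i$ consists of parameters $\theta_{i,t}$ and action distributions $\pi_{i,t}(\cdot\mid\theta,h)$ with full support. The parameter $\theta_{i,t}$ is a measurable function of $h_{i,t}$, of $r_0,\dots,r_{t-1}$, and of a private seed. We set $\theta_{i,t}=\theta_{i,0}$ for $t<0$.

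Under split $\mathbf d$, action $a_{i,t}$ is chosen at time $t-d_i$, when the latest reward is $r_{t-d_i-1}$. The agents therefore draw independently from
$$\pi^{\mathbf d}_{i,t}=\pi_{i,t}(\cdot\mid\theta_{i,t-d_i},h_{i,t}).$$
Let $\pi^{\mathbf d}_t$ be the product distribution, and let $\mathbb P^{\mathbf d}$ be the law of the seeds and the infinite trajectory. The parameters are the same functions of the trajectory under every split. Only the action distributions differ.

### 4.2 Main Result

**Theorem 1 (Learning Equivalence).** *Fix a Dec-POMDP, learners and two splits $\mathbf d,\mathbf d'$. Put*
$$\mathcal D_t=1-\sum_{\mathbf a}\sqrt{\pi_t^{\mathbf d}(\mathbf a)\,\pi_t^{\mathbf d'}(\mathbf a)},\qquad \mathcal D=\sum_t\mathcal D_t .$$

1. *The laws $\mathbb P^{\mathbf d}$ and $\mathbb P^{\mathbf d'}$ have the same null subsets of $\{\mathcal D<\infty\}$. They are mutually singular on $\{\mathcal D=\infty\}$.*
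2. *Let $b_{i,t}$ be the maximum minus the minimum, over actions, of $\log(\pi^{\mathbf d'}_{i,t}/\pi^{\mathbf d}_{i,t})$. Suppose that $\sum_{i,t}b_{i,t}^2\le B$ on every trajectory. Then the laws are mutually absolutely continuous, and every non-null event $E$ satisfies*
$$\Big|\sqrt{-\log\mathbb P^{\mathbf d}(E)}-\sqrt{-\log\mathbb P^{\mathbf d'}(E)}\Big|\le\sqrt{B/8}.$$

*Proof.* Write $\mathbb P,\mathbb P'$ for the laws and $\pi_t,\pi_t'$ for the action distributions. Let $\mathcal F_t$ be the history just before $\mathbf a_t$ is drawn. The environment factors cancel, so the density of $\mathbb P'$ with respect to $\mathbb P$ on $\mathcal F_t$ is
$$Z_t=\prod_{j<t}\pi_j'(\mathbf a_j)/\pi_j(\mathbf a_j)>0 .$$

**Part 1: Null events.** The process $\sqrt{Z_t}\big/\prod_{j<t}(1-\mathcal D_j)$ is a nonnegative $\mathbb P$-martingale. On $\{\mathcal D=\infty\}$ this forces $Z_t\to0$ $\mathbb P$-almost surely. By symmetry, $Z_t\to\infty$ there $\mathbb P'$-almost surely. This proves singularity.

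Now let $E\subset\{\mathcal D<\infty\}$ with $\mathbb P'(E)>0$. For some $t_0$, the event $E_0=E\cap\{\sum_{j\ge t_0}\mathcal D_j\le1/200\}$ has positive $\mathbb P'$-probability. By Lévy's zero-one law, there is $t\ge t_0$ such that $\mathbb P'(E_0\mid\mathcal F_t)>0.9$ on a non-null set of histories.

From such a history, use $\pi'$ as long as the sum of the $\mathcal D_j$ from time $t$, including the current term, is at most $1/200$. Use $\pi$ afterwards. This modification does not change the probability of $E_0$. The martingale above, formed for the modified law, shows that its Hellinger affinity with $\mathbb P(\cdot\mid\mathcal F_t)$ is at least $1-1/200$ at every horizon. Their total variation distance is thus at most $0.1$, and $\mathbb P(E)>0$. The converse is symmetric.

**Part 2: Probabilities.** The function $\psi(z)=\log\sum_a\pi_{i,t}(a)^{1-z}\pi'_{i,t}(a)^z$ vanishes at $0$ and $1$. Its second derivative is a variance, bounded by $b_{i,t}^2/4$. Hence $\psi(z)\le z(z-1)b_{i,t}^2/8$ for $z\ge1$.

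Iterated conditioning gives $\mathbb E Z_t^z\le e^{z(z-1)B/8}$. So $Z_t$ converges in $L^z$ for $z>1$, and Hölder's inequality yields
$$\mathbb P'(E)\le\mathbb P(E)^{1-1/z}e^{(z-1)B/8}.$$
If $-\log\mathbb P(E)>B/8>0$, take $z^2=-8\log\mathbb P(E)/B$. This gives one side of the claim, which is trivial in the remaining cases. The other side is symmetric. ∎

**Corollary 1 (Softmax Exploration).** *Suppose that the policies are softmax distributions whose logits are $C$-Lipschitz in $\theta$. Suppose also that $\|\theta_{i,t+1}-\theta_{i,t}\|\le G\alpha_t$, with $\sum\alpha_t^2<\infty$. Then Theorem 1(2) holds for all splits, with*
$$B=4C^2G^2\sum_ik_i^2\sum_t\alpha_t^2 .$$

*Proof.* We have $b_{i,t}\le2CG\sum_{j=t-k_i}^{t-1}\alpha_j$. Apply Cauchy–Schwarz and sum. ∎

**Corollary 2 (Greedy Exploration).** *For $\varepsilon$-greedy learners on finitely many augmented states, the set of joint policies on which the greedy policy settles forever with positive probability does not depend on the split.*

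*Proof.* If the greedy policies settle, then $\mathcal D_t=0$ for all large $t$. ∎

**Remarks:**

- **Scope.** Corollary 1 covers independent Q-learning and SARSA with a fixed temperature. Almost-sure convergence, almost-sure rates and almost-sure optimality each hold under all splits or under none.
- **Constant step sizes.** For events concerning the first $n$ steps, $\sum\alpha_t^2$ can be replaced by $n\alpha^2$. The regimes are then asymptotically indistinguishable for $n=o(\alpha^{-2})$.

## 5 The Learning Gap under Greedy Exploration

Corollary 2 does not transfer guarantees that hold with probability one. We now show that they need not transfer. Throughout this section, $\gamma,\varepsilon\in(0,1)$ and $\alpha_t=(t+1)^{-\omega}$ with $\omega\in(1/2,1)$. The initial table is arbitrary.

**Theorem 2 (Sharp Delay Threshold).** *Consider Q-learning (1) in a finite communicating MDP with total delay $k$.*

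- **(a)** *With $\varepsilon$-greedy exploration and $d\ge k-1$, in particular under AD, $Q_t\to Q^*$ almost surely. With softmax exploration at a fixed temperature, this holds under every split.*
- **(b)** *With $\varepsilon$-greedy exploration under OD and $k\le2$, $Q_t\to Q^*$ almost surely.*
- **(c)** *For every $k\ge3$, $\varepsilon$ and $\gamma$, there is a communicating MDP with $3k+7$ states and two actions with the following property. With $\varepsilon$-greedy exploration under OD, almost surely, the greedy policy of $Q_t$ is suboptimal in the augmented MDP for infinitely many $t$. In particular, $Q_t\not\to Q^*$.*

### 5.1 Convergence under Action Delay and Short Observation Delay

The tables are bounded, so $\|Q_t-Q_{t-1}\|\le C\alpha_t$. We use two elementary facts.

- **(F1)** If $Y_t$ is uniformly bounded and $\mathcal G_{t+j}$-measurable, and $\mathbb E[Y_t\mid\mathcal G_t]=0$, then $\sum\alpha_tY_t$ converges almost surely. To see this, split the sum into $j$ martingales.
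- **(F2)** A bounded Lipschitz function $\phi$ on $\mathbb R$ with $\dot\phi\le-c\phi$ almost everywhere on $\{\phi>0\}$, where $c>0$, is nonpositive. Otherwise it would be unbounded backwards in time.

Interpolate $Q_t$ on the clock $\sum\alpha_t$. A **limit path** is a locally uniform limit of time shifts tending to infinity. It is bounded and Lipschitz on $\mathbb R$. By Arzelà–Ascoli, it suffices to show that every limit path equals $Q^*$.

The augmented MDP is communicating, and action probabilities are bounded below. Each entry is therefore updated within a bounded number of steps with conditional probability bounded below. By (F1), all update frequencies along a limit path are at least some $c>0$. Write $\delta=HQ-Q$.

**Proof of (a).** Let $d\ge k-1$ and $\mathcal G_t=\sigma(s_{0:t-k},a_{0:t})$. The actions $a_{0:t}$ use no state later than $s_{t-k}$. Given $\mathcal G_t$, the next augmented state and the mean reward are therefore those of the augmented MDP.

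Replacing $Q_t$ by the $\mathcal G_t$-measurable table $Q_{t-k}$ inside the brackets of (1) changes the update by $O(\alpha_t^2)$. By (F1), every limit path satisfies
$$\dot Q(x,a)=c_{x,a}(\tau)\,\delta(x,a),\qquad c\le c_{x,a}(\tau)\le1.\tag{2}$$
Since $H$ is a $\gamma$-contraction, (F2) applies to $\|Q-Q^*\|_\infty$. The argument covers softmax exploration too, and Corollary 1 extends that case to every split. ∎

**Proof of (b).** By (a), only $k=2$ remains. Let $\mathcal G_t=\sigma(s_{0:t-2},a_{0:t-1})$ and $e=\varepsilon/|\mathcal A|$. Both $x_t$ and $Q_{t-1}$ are $\mathcal G_t$-measurable. For each fixed action $a$, the variable
$$U_t(a)=R(s_t,a)+\gamma V_{t-1}(s_{t-1},a_{t-1},a)-Q_{t-1}(x_t,a)$$
has conditional mean $\delta_{t-1}(x_t,a)$. The actual update is $\alpha_tU_t(a_t)+O(\alpha_t^2)$.

Call a visit to $x$ **critical for $a$** if
$$\Big|Q_{t-1}(x,a)-\max_{b\ne a}Q_{t-1}(x,b)\Big|\le2C\alpha_t.$$
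At a noncritical visit, $\mathcal G_t$ determines whether $a$ is greedy in $Q_t$, so the update of $(x,a)$ is unbiased. Hence (2) holds wherever critical visits have vanishing total step size. In particular, it holds for entries strictly below $V(x)$.

Along a limit path, let $J$ be the set of maximizing actions at $x$. At almost every time, all entries in $J$ have derivative $\dot V(x)$.

**Part 1: An upper bound at ties.** Put $\chi=(1-\varepsilon)/(1-\varepsilon+e)$. Near the time considered, keep $J$ fixed and set
$$\Psi=\sum_{a\in J}Q(x,a)-\chi V(x).$$
An update of size $z$ raises $V(x)$ by at least $z$ if the action was greedy, and by at least $0$ otherwise. Up to $O(\alpha_t^2)$, the increment of $\Psi$ at a visit to $x$ is thus at most
$$\alpha_t\,\mathbf 1\{a_t\in J\}\,\big(1-\chi\mathbf 1\{a_t\text{ greedy}\}\big)\,U_t(a_t).$$
Averaging over the draw of $a_t$ gives exactly $\alpha_te\sum_{a\in J}U_t(a)$, whichever action is greedy. Let $\nu_x$ be the visit frequency of $x$. By (F1),
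$$(|J|-\chi)\,\dot V(x)\le e\,\nu_x\sum_{a\in J}\delta(x,a).\tag{3}$$

**Part 2: A rising entry escapes ties.** Fix $x$, a set $J$, an action $b\in J$ and a rational $\eta>0$. Let $O$ be the open set of tables such that

- $Q(x,a)<Q(x,b)-\eta$ for $a\notin J$;
- $(1-\varepsilon+e)\,\delta(x,b)-e\,\delta(x,a)>\eta$ for $a\in J\setminus\{b\}$.

Start at a late visit $t$ that is critical for $b$, with the table in $O$. Consider a comparison process that selects actions at $x$ as if $b$ were greedy. While it remains in $O$, each difference $Q(x,b)-Q(x,a)$ with $a\in J\setminus\{b\}$ has increments $O(\alpha)$. At visits to $x$, their conditional means are at least $\eta\alpha/2$.

Apply the exponential supermartingale inequality separately to even and odd steps. For a constant $C'$, with probability at least $3/4$, all partial sums of these increments exceed half their accumulated means minus $C'\alpha_t$. Visits to $x$ have positive frequency. So there is a constant $n$ such that, with probability at least $1/2$, all the differences exceed $4C\alpha_t$ from step $t+n$ until the table leaves $O$.

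On this event, the comparison process follows the true rule from step $t+n$ until that exit. The likelihood ratio over the first $n$ steps is at least $(\varepsilon/|\mathcal A|)^n$. Thus, in the true process, the number of critical visits before leaving $O$ has a uniformly geometric tail. By Borel–Cantelli, this number, counted from step $t$, is at most $\log^2t$ for all large $t$. Consequently (2) holds for $(x,b)$ while a limit path lies in $O$.

If $b$ maximizes $\delta(x,\cdot)$ over the maximizing set $J$ and $\delta(x,b)>0$, then the table lies in one of these countably many sets $O$. Hence, almost everywhere and for every entry,
$$\delta(x,a)>0\ \Longrightarrow\ \dot Q(x,a)\ge c\,\delta(x,a).\tag{4}$$

**Conclusion.** By (4) and contraction, (F2) applies to $\max(Q^*-Q)$, so $Q\ge Q^*$. By (3), it applies to $\max(V-V^*)$. Hence $V=V^*$ and $\delta=Q^*-Q$, which settles the entries of optimal actions. Now (3) shows that $J$ contains only optimal actions at almost every time. The other entries therefore satisfy (2), and (F2) gives $Q=Q^*$. ∎

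### 5.2 The Environment for $k\ge3$

The actions are $0$ and $1$. Put $p=\varepsilon/2$ and $\lambda=(1-p)/p>1$. At each step, an independent coin selects the nongreedy action with probability $p$. Set
$$\beta=\frac{\gamma^{k+1}}{1-\gamma^{2k+1}/(2-\gamma)} .$$
We will choose positive parameters $\sigma,\Lambda,g,\zeta$, in that order. The following **base chain** does not depend on the actions.

| State | Successor |
|---|---|
| $\mathsf z_j$, for $1\le j\le 2k$ and $j\ne k$ | $\mathsf z_{j+1}$, where $\mathsf z_{2k+1}=\mathsf h$ |
| $\mathsf z_k$ | $\mathsf v$ with probability $g$, otherwise $\mathsf z_{k+1}$ |
| $\mathsf h$ | $\mathsf h$ with probability $1/2$, $\mathsf u$ with probability $\sigma g$, otherwise $\mathsf z_1$ |
| $\mathsf u$ | $\mathsf u$ or $\mathsf v$ with probability $g^2$ each, otherwise $\mathsf z_1$ |
| $\mathsf v,\mathsf b_1,\dots,\mathsf b_k$ | $\mathsf b_1,\mathsf b_2,\dots,\mathsf h$, respectively |

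On entering $\mathsf b_{k-2}$, the state acquires a fresh fair sign $\xi$, which it keeps at $\mathsf b_{k-1}$. At $\mathsf b_k$, the sign is kept if the preceding action was $1$, and is replaced by $0$ otherwise. This gives $3k+7$ communicating states. The nonzero rewards are:

- for action $1$: $\xi$ at $\mathsf b_{k-2}$, $-\Lambda\xi/(\beta g)$ at $\mathsf b_k$, and $-\zeta$ at $\mathsf h$;
- for action $0$: $-\zeta$ at $\mathsf z_{k+1},\dots,\mathsf z_{2k}$ and at $\mathsf b_k$.

Since $k\ge3$, the signed rewards have mean zero in the augmented MDP. Following the base chain for $k$ steps from each label shows that $V^*=0$ and identifies the optimal actions:

- only $1$ is optimal at the labels $\mathsf z_1,\dots,\mathsf z_k,\mathsf v$;
- both actions are optimal at the label $\mathsf u$;
- only $0$ is optimal at all other labels.

An optimal action never receives the penalty $-\zeta$.

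Let $x^\circ=(\mathsf u,1^k)$ and $y^\circ=(\mathsf v,1^k)$. The construction creates a feedback loop. When the two entries at $x^\circ$ nearly tie, the reward $\xi$ decides the next greedy action. A positive sign then makes a visit to $y^\circ$ more likely, so $Q(y^\circ,1)$ is biased downwards. Both entries at $x^\circ$ bootstrap from that entry. As their common target falls, the greedy entry falls faster, because it is updated more often. This produces further ties and further bias.

### 5.3 Dynamics near the Optimum

**The restricted learner.** At every label except $\mathsf u$, the restricted learner treats the optimal action as greedy, both in action selection and in the target. Call an entry **active** if its action is optimal. The active entries then evolve autonomously and do not depend on $\zeta$. We study this learner until Section 5.5.

Let $q$ be the vector of active entries, with those of label $\mathsf v$ multiplied by $\beta g$. We use the maximum norm. Put
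$$M=\max_aQ(x^\circ,a),\quad m=\min_aQ(x^\circ,a),\quad T=\beta g\,Q(y^\circ,1),$$
$$\Delta=M-m,\quad S=m-T,\quad D=Q(x^\circ,1)-Q(x^\circ,0).$$
Constants do not depend on $g$ unless they carry the subscript $g$.

**Rates.** Let $\pi_{\mathsf h}$ be the stationary probability of $\mathsf h$. Measure time by $\tau=\nu\sum\alpha_t$, where $\nu=\pi_{\mathsf h}\sigma gp^{k+1}$. A **rate** is an update frequency divided by $\nu$. The $k$ labels preceding an entrance to $\mathsf u$ from $\mathsf h$ all have optimal action $0$. This gives the following rates as $g\to0$.

- The nongreedy and greedy updates at $x^\circ$ have limiting rates $1$ and $\lambda$.
- The other entries with label $\mathsf u$ have limiting rates in $[\lambda,C]$.
- Active entries with label $\mathsf v$ or $\mathsf b_j$ have frequency at least $cg$, with $c$ independent of $\sigma\le1$. **Fix $\sigma$** so small that their rates lie in $[\lambda,\bar\mu]$, for a constant $\bar\mu$.
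- Active entries with label $\mathsf z_j$ or $\mathsf h$ have rates of order $1/g$. We call them **fast**.

**Probes and overshoots.** Step $t$ is a **probe** if $x_t=x^\circ$, $a_t=1$ and the current base state is $\mathsf b_{k-2}$. In that case $x_{t+1}=x^\circ$, and the label at $t+2$ is $\mathsf v$.

Split each update at $x^\circ$ into a **drift move** $\alpha_t[\gamma V_t(x_{t+1})-Q_t(x^\circ,a_t)]$ followed, at a probe, by a **sign move** $\alpha_t\xi$. A probe is **sensitive** if the two signs would lead to different greedy actions. This holds if $|D|<\alpha_t$ before the sign move, and fails if $|D|>\alpha_t$. Let $N$ be the sum of the step sizes of sensitive probes.

The **overshoot** of a move is the resulting $|D|$ if the greedy action changes, and $0$ otherwise. Let $L$ be the sum of the overshoots. Then $M$ changes by the moves of the greedy entry plus $L$, and $m$ changes by the moves of the nongreedy entry minus $L$.

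At a probe, averaging over the sign and the next two coins gives
$$\mathbb E\big[\xi\,\mathbf 1\{a_{t+1}=a_{t+2}=1\}\big]=\tfrac12(1-p)(1-2p)\,\mathbf 1\{\text{sensitive}\}.$$
A sign drawn at any other step cannot affect the next two actions. Put $\Lambda_0=\Lambda(1-p)(1-2p)/2$. Up to convergent errors with tails $O(\alpha_t)$, we obtain:

> **(R)** The $\alpha$-weighted rewards of each coordinate of $q$ form a martingale with increments $O(\alpha_t)$. The only exception is $T$, for which they form such a martingale minus $\Lambda_0N$.

**Epochs.** An **epoch** starts at a step $t$ and lasts $\log^2t$ units of time. Since $\omega<1$, its step sizes are $(1+o(1))\bar\alpha$, where $\bar\alpha=\alpha_t$. Put
$$\rho_t=\sqrt{\bar\alpha}\,(\log t)^{1/4},\qquad n_t=\lceil\bar\alpha^{-1/2}\rceil,\qquad \varphi(D)=\sqrt{\bar\alpha^2+D^2}.$$

A **kick of size $r$** changes the mean of the signs to $r/\Lambda$ for one unit of time, starting at a stopping time. We allow at most one kick per epoch, of size $O(\rho_t)$. Kicks are a proof device, removed in Section 5.5. For counting purposes, we draw a sign at every step. An epoch is **typical** if the following hold.

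- **(T1)** In each run of $n_t$ steps, every word of length $3k$ in the sequence of base labels, coins and signs has frequency within $n_t^{-1/4}$ of its stationary value. At each state with label $\mathsf u$, each action is played at least $p$ times the number of visits, minus $n_t^{3/4}$.
- **(T2)** The gaps $W_j$ between probes are at most $\log^2t$, and $\sum W_j^2\le C_gn_t$ over each such run.
- **(T3)** The following sums, minus their conditional means, oscillate by at most $\rho_t(\log t)^{-1/8}$ in each unit of time: the weighted rewards in (R), the sign moves of the greedy and of the nongreedy entry, and the increments of $\varphi(D)$ at sign moves.

**Lemma 1 (Typical Epochs).** *For fixed $g$, an epoch is typical with conditional probability tending to one as $t\to\infty$, uniformly in the past.*

*Proof.* (T1) follows from exponential concentration for finite ergodic chains and Azuma's inequality. The bias of a kick is $o(n_t^{-1/4})$.

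From any history, a probe occurs within a bounded number of steps with probability at least $c_g>0$. The gaps therefore have conditional geometric tails. A union bound and Azuma's inequality for their truncated squares give (T2).

Each martingale in (T3) has $O_g(1/\bar\alpha)$ increments of size $O(\bar\alpha)$ per unit of time. Its failure probability per unit is at most $2\exp(-c_g(\log t)^{1/4})$, and there are $O(\log^2t)$ units. ∎

**Lemma 2 (Limit System).** *There are thresholds $r(g)>0$ and $t(g)$ with the following property. Take a sequence of time intervals of a fixed length in typical epochs, with $g\to0$ and $t\ge t(g)$. Suppose that each interval starts with $\|q\|\le r$, where $\rho_t\le r\le r(g)$. Suppose that either no interval meets a kick, in which case put $f=0$, or each interval is a kick of size $r$, in which case put $f=1$.*

*Along a subsequence, $(m,M,T,L)/r$ converges uniformly to a Lipschitz solution of*
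$$\dot M=\lambda(T-M)+\dot L,\qquad \dot m=T-m-\dot L,\qquad \dot T=-\mu(T+f)-\kappa\dot L.\tag{5}$$
*Here $L(0)=0$, $\Delta\ge0$, $\dot L\ge0$ and $\Delta\dot L=0$. The coefficients are measurable, with $\mu\in[\lambda,\bar\mu]$ and $\kappa\in[\Lambda_0/2,C_0\Lambda_0]$. Moreover, every coordinate of $q/r$ other than $m$ is asymptotically bounded in modulus by*
$$\mathcal E(\tau)=C_1\Big(e^{-\lambda'\tau}+\int_0^\tau e^{-\lambda'(\tau-\tau')}(\dot L+f)\,d\tau'\Big),\qquad\lambda'=\frac{1+\lambda}2.\tag{6}$$
*Only $t(g)$ may depend on $\omega$ and on a bound for the initial table.*

*Proof.* System (5) implies
$$\dot\Delta=-(\lambda-1)S-\lambda\Delta+2\dot L,\qquad \dot L=\tfrac12(\lambda-1)\,S\,\mathbf 1\{\Delta=0\}\quad\text{a.e.}\tag{7}$$
Its solutions and $\mathcal E$ are therefore uniformly bounded on bounded intervals. Stop the process if $\|q\|/r$ exceeds a larger constant. The conclusion up to this stopping time shows that the stop does not occur. We may thus assume $\|q\|=O(r)$.

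In $n_t$ steps, $q$ moves by $O_g(\sqrt{\bar\alpha})=o(\rho_t)$. By (T1) and (T3), we can replace sums of updates by integrals with the rates listed above. Choose $t(g)$ so that the resulting errors are $O(g^2r)$ on every subinterval. Transitions from $\mathsf u$ to $\mathsf u$ or $\mathsf v$ have rate $O(g^2)$ and target $O(r/g)$, so they contribute $O(gr)$. In particular, the total size of the drift moves in an interval $I$ is $O(r|I|)+o(r)$.

**Part 1: Comparing $L$ and $N$.** A sign move has overshoot at most its step size, and only at a sensitive probe.

Let $Z_j$ be the total size of the drift moves between two successive sign moves. Then $Z_j\le C_gr\bar\alpha W_j$, and the total overshoot of these moves is at most $Z_j$. Let $\alpha$ be the step size of the second probe. If $Z_j<\alpha$ and an overshoot occurs, that probe is sensitive. If $Z_j\ge\alpha$, then $Z_j\le Z_j^2/\alpha$. By (T2), the increments over $I$ satisfy
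$$L[I]\le2N[I]+O_g(r^2)+o(r).\tag{8}$$
Choose $r(g)$ so that the middle term is $O(gr)$.

The function $\varphi$ is convex, $1$-Lipschitz, and within $\bar\alpha$ of $|D|$. At a sensitive probe, a fair sign raises its mean by at least $c\bar\alpha$. A kick changes the sum of these means by $O(g^2r)$. Thus (T3) gives
$$cN[I]\le\Delta[I]+(\text{total size of the drift moves in }I)+o(r).\tag{9}$$

Both $L$ and $N$ increase only when $\Delta=o(r)$. Also $\Delta[I]=2L[I]+O(r|I|)+o(r)$. Apply this identity up to the last increase of $L$ in $I$. It gives $L[I]=O(r|I|)+o(r)$, and (9) gives the same bound for $N[I]$. Hence $m,M,T,L,N$ and the other coordinates with label $\mathsf v$, divided by $r$, have Lipschitz subsequential limits.

**Part 2: The fast entries.** By (T1), the proportion of transitions to $\mathsf v$ among the updates of an active $\mathsf z_k$-entry is $g(1+O(g))$. At $\mathsf h$, the proportions leading to $\mathsf h$ and to $\mathsf z_1$ are $1/2+O(g)$. A kick changes the mean rewards of fast entries by $O(gr)$.

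Up to $O(gr)$, the targets of the fast entries therefore form a linear $\gamma$-contraction whose inputs are the coordinates with label $\mathsf v$. The rates are of order $1/g$, and the inputs have Lipschitz limits. So the fast entries stay within a constant multiple of their initial size and their inputs. After an initial time $o(1)$, they are within $o(r)$ of the fixed point. For every buffer $w$, this fixed point satisfies
$$V(\mathsf z_1,w)=\gamma^k\big(gQ(y^\circ,1)+\gamma^kV(\mathsf h,0^k)\big),\qquad V(\mathsf h,w)=\frac{\gamma}{2-\gamma}V(\mathsf z_1,w).$$
By the choice of $\beta$, $\gamma V(\mathsf z_1,w)=T$. This proves the first two equations of (5), and hence (7).

**Part 3: The feedback.** The bootstrapped target of a coordinate with label $\mathsf v$ is $O(gr)$. By (R), and the mean $r/\Lambda$ of the signs during a kick,
$$\dot T=-\mu(T+f)-\Lambda_0\dot N.$$
From (8), $\dot N\ge\dot L/2$. On $\{\Delta=0\}$, (9) and (7) give
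$$c\dot N\le(\lambda+1)|S|=\frac{2(\lambda+1)}{\lambda-1}\dot L\quad\text{a.e.}$$
Elsewhere $\dot N=0$. This proves the third equation.

Finally, the coordinates with label $\mathsf v$ decay at rate at least $\lambda$, with inputs $O(\dot L+f)$. They drive the fast entries, which drive the entries with label $\mathsf u$ and the chain $\mathsf b_k,\dots,\mathsf b_1$. Every stage of this finite cascade, except $m$, has rate at least $\lambda>\lambda'$. This gives (6). ∎

### 5.4 Instability of the Optimum

**Fix $\Lambda$** so that $\Lambda_0=8(K+1)$, where $K=(\bar\mu+2)/(\lambda-1)$. Call $(m,M,T)/\|q\|$ the **direction** of $q$.

**Lemma 3 (Change of Scale).** *There are $g\in(0,1/\beta]$, positive constants $r_0,A,\bar\tau$, and closed sets of directions $\mathsf U,\Gamma,\mathsf G$ with the following properties in all sufficiently late typical epochs. Start with $\|q\|\in[\rho_t,r_0]$ and no kick. Then, within time $\bar\tau$:*

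1. *from $\mathsf U$, the norm is at least halved and the direction is again in $\mathsf U$;*
2. *from $\Gamma$, either the direction enters $\mathsf U$, or the norm is at least doubled and the direction is again in $\Gamma$;*
3. *from any direction, either the norm is at least halved or the direction enters $\Gamma$;*
4. *from $\mathsf G$, the norm is at least doubled and the direction is again in $\mathsf G$.*

*In addition:*

5. *if $\|q\|\le\rho_t$, a kick of size $A\rho_t$ ends with $\|q\|\ge\rho_t$ and direction in $\mathsf G$.*

*Proof.* We verify each claim for solutions of (5), with strict inequalities in the conclusion. This suffices. Take $r_0=r(g)$. If a claim failed for arbitrarily small $g$, Lemma 2 would produce a solution contradicting the verification.

Let $Y$ denote a subsequential limit of $\|q\|/r$ at the time considered. It satisfies
$$\max(|m|,|M|,|T|)\le Y\le\max(|m|,\mathcal E).$$
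Initial values have modulus at most $1$. We have $f=0$ in Parts 1–3, and $T(\tau)\le e^{-\lambda\tau}T(0)^+$ throughout. The equation for $m$ then gives
$$m(\tau)\le Ce^{-\tau}-\int_0^\tau e^{-(\tau-\tau')}\dot L\,d\tau'.$$
Since $\lambda'>1$, it follows for $f=0$ that
$$Y\le C_2\big(e^{-\tau}+m^-\big),\qquad m^-=\max(-m,0).\tag{10}$$

**Part 1: Decay without ties.** Let $\mathsf U=\{m\le-1/2,\ |M|\le\eta,\ |T|\le\eta\}$. Choose $\eta<1$ so small that $\eta/(\lambda-1)\le1/4$ and $\eta(1+\lambda\tau)e^{-\lambda\tau}<e^{-\tau}/4$ for all $\tau\ge0$.

Starting from $\mathsf U$, and as long as $L=0$, we have
$$|T|\le\eta e^{-\lambda\tau},\qquad |M|\le\eta(1+\lambda\tau)e^{-\lambda\tau},\qquad e^\tau m\in[-5/4,-1/4].$$
Hence $M>m$ forever, and $L\equiv0$. At a fixed large time, $\mathcal E<\eta|m|$ and $|m|<1/2$. This proves claim 1.

**Part 2: The intermediate region.** Let $\Gamma_\iota=\{m\le-1/(3C_2),\ T\le\iota\}$. We claim that every solution starting in $\Gamma_0$ satisfies, at some time,
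$$m<-2\qquad\text{or}\qquad\mathcal E<\eta\,m^-.\tag{11}$$
Along such a solution, $T\le0$ and $m\le-e^{-\tau}/(3C_2)$. By (5) and (7), $\dot S\le-S+CS^+$.

If $S\le0$ at some time, then $S\le0$ and $\dot L=0$ afterwards. In that case $\mathcal E=O(e^{-\lambda'\tau})$, and the second alternative holds eventually.

Otherwise $S>0$ always. Then $\dot m=-S-\dot L<0$ and $T<m\le-1/(3C_2)$. If $m$ were bounded, $L$ would be bounded too. The inequality $\dot T\ge\lambda/(3C_2)-\kappa\dot L$ would then force $T\to+\infty$, which is impossible. So the first alternative holds eventually.

Solutions with bounded initial values form a compact set for locally uniform convergence, because the constraints in (5) are preserved under weak limits of derivatives. The conditions in (11) are open. Hence, for some $\iota>0$, they are met within a uniformly bounded time from $\Gamma:=\Gamma_\iota$.

The second alternative places the direction in $\mathsf U$. The first gives $2<Y\le2C_2m^-$ by (10), and $T<\iota Y$. This proves claim 2.

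**Part 3: Arbitrary directions.** Choose $\tau$ with $C_2e^{-\tau}\le1/4$ and $e^{-\tau}<\iota/2$. If $Y\ge1/2$, then (10) gives $m\le-Y/(2C_2)$. Also $T<\iota Y$. This proves claim 3.

**Part 4: Growth.** Put $F=m-T/2-K\Delta$. From (5) and (7),
$$\dot F=(\bar\mu+1)S+K\lambda\Delta+\tfrac{\mu}{2}(T+f)+\big(\tfrac\kappa2-1-2K\big)\dot L .$$
Since $S\ge F-T/2$ and $\kappa\ge4(K+1)$,
$$\dot F\ge(\bar\mu+1)\big(F-T^+/2\big)+f/2+\dot L.\tag{12}$$
Moreover, (5) and (6) give $F/(3/2+2K)\le Y\le C_3(1+L)$. Define
$$\mathsf G=\{T\le0,\ F\ge1/(5C_3)\}.$$

Starting from $\mathsf G$, we have $T\le0$, $m\le1$ and $F(\tau)\ge e^\tau F(0)+L(\tau)$. At a fixed large time, therefore, $Y>2$, $F\ge Y/C_3$ and $T\le2(m-F)<0$. This proves claim 4.

For the kick, take $r=A\rho_t$. The initial values have modulus at most $1/A$, and $m,T\le1/A$ throughout. For large $A$, (12) gives $F(1)\ge1/4+L(1)$. Hence $F\ge Y/(4C_3)$, $T<0$ and $Y>1/A$ at time $1$. This proves claim 5. ∎

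### 5.5 Proof of Theorem 2(c)

Take $g$ and $r_0$ from Lemma 3, and choose $0<\zeta<(1-\gamma)r_0$.

**Part 1: The restricted learner leaves the optimum infinitely often.** Condition on the past of a late epoch. Let $\widetilde{\mathbb P}$ be the law under which a kick of size $A\rho_t$ starts at the first time that $\|q\|\le\rho_t$.

In a typical epoch, the norm cannot remain in $(\rho_t,r_0]$ for longer than $O(\log t)$. Indeed, claim 3 of Lemma 3 halves it until the direction enters $\Gamma$. Claim 2 then doubles it until the direction enters $\mathsf U$. Claim 1 halves it from then on. Each of these stages has $O(\log(r_0/\rho_t))=O(\log t)$ steps.

If the norm falls to $\rho_t$, claims 5 and 4 raise it above $r_0$ within a further time $O(\log t)$. By Lemma 1, the event $E$ that $\|q\|>r_0$ at some point in the epoch therefore has $\widetilde{\mathbb P}(E)\ge1/2$.

The kick changes $O_g(1/\bar\alpha)$ signs, each at a relative entropy cost of $O(\rho_t^2)$. Thus $\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)=O_g(\sqrt{\log t})$, where $\mathbb P$ is the law without a kick. The data-processing inequality
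$$\widetilde{\mathbb P}(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)+\log2$$
gives $\mathbb P(E)\ge\exp(-C_g\sqrt{\log t})$.

Divide the trajectory into consecutive epochs. At least $c_gt^{1-\omega}/\log^2t$ of them start in $[t,2t]$, so these conditional probabilities have infinite sum. By the conditional Borel–Cantelli lemma,
$$\limsup_t\|q_t\|\ge r_0\quad\text{almost surely.}\tag{13}$$
This holds from every starting step and configuration.

**Part 2: Return to Q-learning.** Suppose that, with positive probability, the greedy policy of the actual learner is optimal at every step from some fixed $t_0$. On this event, its trajectory and active entries coincide with those of the restricted learner started at $t_0$ with the same randomness.

We use the following comparison. Suppose that $z_{t+1}\le(1-w_t)z_t+w_ty_t+e_t$, where $w_t\in[0,1]$, $\sum w_t=\infty$ and $\sum e_t$ converges. Then $\limsup z_t\le\limsup y_t$. This follows by adding $\sum_{j\ge t}e_j$ to $z_t$. Every entry of our table has infinite total step size, so the comparison and its reverse both apply.

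By (R), the weighted rewards of an active entry sum to a convergent process minus a nondecreasing one. The largest limit superior of an active entry is therefore at most $\gamma$ times itself, and hence at most $0$.

Action $0$ always pays at least $-\zeta$, and $V_t(x)\ge Q_t(x,0)$ for the actual learner. Hence $\liminf V_t(x)\ge-\zeta/(1-\gamma)$ for every $x$. At labels other than $\mathsf u$, the active entries equal $V_t$. At label $\mathsf u$, (R) gives the same lower bound for both entries.

Thus $\limsup\|q_t\|\le\zeta/(1-\gamma)<r_0$, contradicting (13). Taking the union over $t_0$ shows that the greedy policy is almost surely suboptimal infinitely often. Convergence to $Q^*$ would make it eventually optimal, so convergence fails as well. ∎

## 6 Discussion

Coupled transitions alone cannot separate the almost-sure behavior of OD and AD learners with softmax exploration and square-summable step sizes. Conversely, transition independence does not ensure equivalence for $\varepsilon$-greedy learners, since a single-agent MDP is transition-independent.

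The results give three remedies for training under OD with immediate rewards:

- Use softmax exploration.
- Select actions with a table that is $k-1$ steps old. This is the split $d=k-1$ of Theorem 2(a).
- Add the clock $t\bmod(k+1)$ to the augmented state. No row of the table is then revisited within $k$ steps, so all splits have identical laws.

The counterexample has limitations. It establishes recurrent failure, and does not show that the policy is wrong for a positive fraction of time. Its rewards have very different scales. It also has two optimal actions at some states. That last feature is unavoidable for failure with probability one: if the optimal policy is unique, Theorem 2(a) and Corollary 2 show that the OD learner settles on it with positive probability. We have not classified mixed splits with observation delay at least two and positive action delay.

## 7 Conclusion

Observation and action delay are equivalent for learning whenever the squared Hellinger distances between current and stale policies are summable. This covers smooth exploration with square-summable step sizes in every Dec-POMDP. With greedy exploration, immediate rewards can pass unobserved information into the actions. Tabular Q-learning still converges for observation delays one and two, and can fail almost surely for every longer delay.

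## References

- E. Altman and P. Nain (1992). Closed-loop control with delayed information. *ACM SIGMETRICS*.
- M. Banchio and G. Mantegazza (2022). Artificial intelligence and spontaneous collusion. arXiv:2202.05946.
- M. Benaïm (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- M. Cesar and R. Rogers (2021). Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. *ALT*.
- M. Chen et al. (2023). Efficient reinforcement learning with impaired observability: Learning to act with delayed and missing state observations. arXiv:2306.01243.
- Z. Chen and S. T. Maguluri (2026). Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework. arXiv:2605.31309.
- A. Gopalan and G. Thoppe (2022). Does DQN learn? arXiv:2205.13617.
- G. J. Gordon (1996). Chattering in SARSA(λ). Technical report, Carnegie Mellon University.
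- Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev (1977). On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik* 33.
- S. Kakutani (1948). On equivalence of infinite product measures. *Annals of Mathematics* 49.
- K. V. Katsikopoulos and S. E. Engelbrecht (2003). Markov decision processes with delays and asynchronous cost collection. *IEEE Transactions on Automatic Control* 48.
- R. Pemantle (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18.
- H. Shen, K. Zhang, M. Hong and T. Chen (2020). Towards understanding asynchronous advantage actor-critic: Convergence and linear speedup. arXiv:2012.15511.
- J. Sintes, A. Bušić and J. Zhu (2026). Structural equivalence and learning dynamics in delayed MARL. arXiv:2605.04345.
- J. N. Tsitsiklis (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16.
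- C. Watkins and P. Dayan (1992). Q-learning. *Machine Learning* 8.
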